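\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[A sharp threshold for quantitative strong replica symmetry]{A sharp threshold for quantitative strong replica symmetry in optimal Bayesian inference of binary signals}
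\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barbier and Panchenko showed that, in optimal Bayesian inference of a signal with $N$ independent entries, a little side information makes all multioverlaps concentrate whenever the free energy does. The empirical law of the local magnetisations is then self-averaging. We study the best rate that can be guaranteed for this law when the perturbed free energy has variance $O(N)$, allowing any side channel that preserves this variance bound for memoryless data. For Ising spins there is a sharp threshold at $\frac{\pi^4}{2}N/\ln^2N$ nats of side information. Below it, the optimal Wasserstein rate is of order $1/\ln N$, and in one model, the same for all such side channels, the distribution function of the magnetisations has fluctuations of order one. Above it, an explicit perturbation gives a polynomial rate in every model that satisfies the variance hypothesis. For soft spins we prove that a polynomial rate requires at least a constant times $N/\ln N$ nats.
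\end{abstract}
\maketitle

\section{Introduction}

A posterior distribution computed from the true prior and likelihood is expected to be replica symmetric. The rigorous versions of this principle share a common pattern. One gives the statistician some side information, too weak to change the free energy per variable, and assumes that the perturbed free energy concentrates. One then deduces that the order parameter concentrates. For the overlap a gaussian side channel suffices, and the resulting bounds decay as powers of the number $N$ of variables \cite{KM,B}. More precise results are available for tensor models \cite{CCM,CI}.

In models with a sparse graphical structure, such as error correcting codes \cite{RU} and block models \cite{CKPZ,DM}, the order parameter is a probability measure. For Ising spins it is the empirical law $\zeta_N$ of the local magnetisations $\la\sigma_i\ra$. Its moments are the Gibbs averages of the multioverlaps. Building on identities of Franz and de Sanctis \cite{FdS}, Barbier and Panchenko \cite{BP} proved that gaussian and exponential side channels together make every multioverlap concentrate, a property they call \emph{strong replica symmetry}. It follows that $\zeta_N$ is self-averaging. Their proof goes through subsequential limits and gives no rate. A finitary version was obtained by Dominguez and Mourrat \cite{DM}, and an analogue for log-concave measures by Barbier, Panchenko and S\'aenz \cite{BPS}. We know of no earlier rate for $\zeta_N$ in the generality of \cite{BP}, and of no lower bound valid for arbitrary side channels.

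The free energy per variable typically fluctuates by $N^{-1/2}$, and the strength of the perturbation in \cite{BP} can be taken to be a negative power of $N$. One might therefore hope that $\zeta_N$ concentrates at a polynomial rate, perhaps after the side channel has been redesigned. We show that this is false, and we find how much side information is needed to make it true. For Ising spins with independent entries, and free energy variance $O(N)$, the answer is
\[
\Big(\frac{\pi^4}{2}+o(1)\Big)\frac{N}{\ln^2N}\quad\text{nats}.
\]
Below this amount, we construct a model in which $\zeta_N$ fluctuates by at least $c/\ln N$ in Wasserstein distance, which is the optimal order, and its distribution function fluctuates by a constant. The side channel may involve all the spins jointly. We require only that it does not itself destroy the concentration of the free energy for memoryless data. Above this amount, we construct a perturbation that gives a polynomial rate in every model whose free energy concentrates uniformly over the perturbation parameters. For soft spins, we show that a polynomial rate costs at least $cN/\ln N$. These are statements about what follows from free energy concentration alone, and a particular model may of course behave better.

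The constant has the following origin. The entropy of a spin is an analytic function of its local field in a strip of half-width $\pi/2$. An oscillation of frequency $K$ in the law of the fields thus changes the free energy by about $Ne^{-\pi K/2}$. This is hidden by fluctuations of size $\sqrt N$ as soon as $K>\pi^{-1}\ln N$. The hypothesis says nothing about such frequencies, so the side channel has to erase them, by adding to each field a variable whose characteristic function nearly vanishes beyond $K$. Such a variable has second moment at least about $\pi^2/K^2$, and it carries half that many nats.

Several ingredients come from earlier work. The extremal value $\pi^2/K^2$, and the density that attains it, are due to Bohman \cite{Boh}. Erasing oscillations with a noise whose characteristic function vanishes at the relevant frequencies is the idea of dithering \cite{Sch}. Hiding an oscillation behind an analytic kernel is the standard way to prove logarithmic lower bounds in deconvolution \cite{CH,Fan}. We exchange channels one observation at a time, as in Lindeberg's method and in the comparison of product channels \cite{KoM}, and we use the pinning lemma of \cite{Mon,CKPZ}. The use of asymmetric observations of randomly chosen spins to reach beyond the overlap comes from \cite{BP}.

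\section{Setting and main results}

\subsection{Base models and perturbations}

Let $\Sigma=\{-1,1\}$ or $[-1,1]$. A \emph{base model} consists of a signal $\sigma^*\in\Sigma^N$ with independent entries and law $P^*$, data $Y$, and a Hamiltonian $\cH_N(\sigma)=\cH_N(\sigma,Y)$ such that
\[
\mathbb P(\sigma^*\in d\sigma\mid Y)\ \propto\ P^*(d\sigma)\exp\cH_N(\sigma).
\]
Random hyperparameters are allowed, as in \cite{BP}, and are counted as part of $Y$.

A \emph{perturbation} is a family of likelihoods $(Q_\lambda(z\mid\sigma))_{\lambda\in\Lambda}$, each a density with respect to some reference measure, together with a probability law on $\Lambda$. The side information $Z\sim Q_\lambda(\,\cdot\mid\sigma^*)$ is independent of $Y$ given $\sigma^*$. We write $\E$ for the expectation at fixed $\lambda$, $\E_\lambda$ for the average over $\lambda$, and $\la\,\cdot\,\ra$ for the posterior average given $(Y,Z)$. The perturbed free entropy, or minus the free energy, is
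\[
F(\lambda):=\ln\int P^*(d\sigma)\,e^{\cH_N(\sigma)}\,Q_\lambda(Z\mid\sigma).
\]
As in \cite{BP}, the concentration hypothesis is
\begin{equation}\label{H}
\sup_{\lambda\in\Lambda}\Var F(\lambda)\le Nv_N .
\end{equation}
We fix a sequence with $v_0\le v_N=o(N)$, where $v_0\ge1$ is a large absolute constant. The main case is that of constant $v_N$. Set
\begin{equation}\label{scales}
\rho:=\sqrt{\frac{v_N}{N}},\qquad K_*:=\frac1\pi\ln\frac{N}{v_N},\qquad
\kappa_*:=\frac{\pi^2}{2K_*^2}=\frac{\pi^4}{2\ln^2(N/v_N)} ,
\end{equation}
so that $\rho=e^{-\pi K_*/2}\to0$.

The \emph{cost} of a perturbation is its information per spin, $N^{-1}\E_\lambda I(\sigma^*;Z)$, computed for the uniform prior on $\Sigma^N$.

A base model is \emph{memoryless} if the prior is uniform, the observations $(Y_i)_{i\le N}$ are conditionally independent with laws $w(y\mid\sigma_i^*)\nu(dy)$, where $\nu$ is the marginal law of $Y_i$, and $\cH_N(\sigma)=\sum_i\ln w(Y_i\mid\sigma_i)$. A perturbation is \emph{tame} if
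\[
\sup_{\lambda\in\Lambda}\Var F(\lambda)\le Nv_N/2\quad\text{for every memoryless base model.}
\]
Some such restriction is needed, since otherwise a perturbation could guarantee any conclusion by making \eqref{H} impossible to satisfy. The perturbation used in \cite{BP} for Ising spins is tame; see Section~\ref{sec:cor}.

Our counterexamples are \emph{two-phase models}. In these, a fair coin $\theta\in\{0,1\}$, independent of the signal and known to the statistician, selects one of two memoryless models. Such a model has a product prior and exchangeable spins, and its unperturbed free entropy is identically zero.

Finally, let
\[
\zeta_N:=\frac1N\sum_{i\le N}\delta_{\la\sigma_i\ra},\qquad
D(z):=\E_\lambda\E\big|\zeta_N((z,1])-\E\zeta_N((z,1])\big| .
\]
We measure the fluctuations of $\zeta_N$ by
\[
\Delta_1:=\int_{-1}^1D(z)\,dz=\E_\lambda\E\,W_1(\zeta_N,\E\zeta_N),\qquad
\Delta_\infty:=\sup_{|z|<1}(1-z^2)D(z),
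\]
where $W_1$ is the Wasserstein distance. The multioverlap $R_{1,\dots,n}=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^n$ of $n$ posterior samples satisfies $\la R_{1,\dots,n}\ra=\int m^n\zeta_N(dm)$. By polynomial approximation, the conclusion of \cite{BP} therefore implies $\Delta_1\to0$.

\subsection{The Ising spins case: a sharp threshold}

Here $\Sigma=\{-1,1\}$. All statements are for $N$ large enough.

\begin{theorem}[One counterexample for all perturbations]\label{thm:lower}
Fix $b>0$ and $0<\beta<b^{-1/2}$. There are $c=c(b,\beta)>0$ and a two-phase model with the following property. For every tame perturbation of cost at most $b\kappa_*$, hypothesis \eqref{H} holds and
\[
\Delta_\infty\ge c\,\rho^{(1-\beta)_+},\qquad \Delta_1\ge\frac{c}{K_*}\,\rho^{(1-\beta)_+}.
\]
In particular, if $b<1$ we may take $\beta=1$, which gives $\Delta_\infty\ge c$ and $\Delta_1\ge c/K_*$.
\end{theorem}

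\begin{theorem}[One perturbation for all models]\label{thm:upper}\leavevmode
\begin{enumerate}
\item[(i)] There is a tame perturbation of cost $o(\kappa_*)$ for which every base model satisfying \eqref{H} has $\Delta_1\le C/K_*$, with $C$ an absolute constant.
\item[(ii)] Fix $b>1$ and put $\alpha:=1-b^{-1/2}$. There is a tame perturbation of cost at most $b\kappa_*$ for which every base model satisfying \eqref{H} has
\[
\Delta_1+\Delta_\infty\le\rho^{\alpha/2-o(1)},
\]
where the $o(1)$ does not depend on the model.
\end{enumerate}
\end{theorem}

No exchangeability is assumed in Theorem~\ref{thm:upper}, and the bounds on the cost hold under any prior. The set $\Lambda$ contains auxiliary parameters that are used only through \eqref{H}; see Section~\ref{sec:pert}. In the Appendix we verify \eqref{H} for these perturbations in sparse random factor graph models with bounded log-likelihoods.

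To combine the two theorems, let $\Delta^*_p(\kappa)$, for $p\in\{1,\infty\}$, be the infimum over tame perturbations of cost at most $\kappa$ of the supremum of $\Delta_p$ over base models satisfying \eqref{H}. This is the best bound that a theorem of the type proved in \cite{BP} can give at cost $\kappa$.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
For fixed $0<b<1$,
\[
\Delta^*_\infty(b\kappa_*)\asymp1\qquad\text{and}\qquad\Delta_1^*(b\kappa_*)\asymp\frac1{\ln(N/v_N)} .
\]
For fixed $b>1$, with $\alpha=1-b^{-1/2}$ and $p\in\{1,\infty\}$,
\[
\Big(\frac{v_N}N\Big)^{\alpha/2+o(1)}\le\Delta_p^*(b\kappa_*)\le\Big(\frac{v_N}N\Big)^{\alpha/4-o(1)} .
\]
\end{corollary}

The location of the threshold is exact. Above it we determine the exponent only within a factor of two, and we do not determine the behaviour at $b=1$.

The perturbation of \cite{BP} depends on two sequences $\eps_N\le1$ and $s_N\le N$. Every spin is observed in gaussian noise at signal-to-noise ratio $\lambda_0\eps_N$, with $\lambda_0\in[1/2,1]$. In addition, for each $k\ge1$, a Poisson number with mean $s_N$ of uniformly chosen spins each emit an exponential variable of rate $1+\lambda_k\sigma_i^*$, with $\lambda_k\in[2^{-k-1},2^{-k}]$.

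\begin{corollary}[The gaussian and exponential channels]\label{cor:BP}
Suppose that
\[
\limsup_{N\to\infty}\Big(\frac{\eps_N}2+\frac{s_N}N\Big)\ln^2N<\frac{\pi^4}2 .
\]
There is a model with uniform prior and exchangeable spins which, under the perturbation of \cite{BP}, satisfies \eqref{H} with constant $v_N$ and has $\Delta_1\ge c/\ln N$ and $\Delta_\infty\ge c$, for some $c>0$ independent of $N$.
\end{corollary}

This covers all choices of $\eps_N$ and $s_N/N$ as negative powers of $N$.

\subsection{Soft bounded spins: a larger cost}

A soft spin has many scales at which an oscillation can be hidden, and the side channel has to pay for each of them.

\begin{theorem}[Lower bound for soft spins]\label{thm:soft}
Let $\Sigma=[-1,1]$. For every tame perturbation of finite cost $\kappa$ there is a two-phase model which satisfies \eqref{H} and has
\[
\Delta_1\ge\frac{c}{K_*}\exp(-C\kappa K_*^2),
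\]
where $c,C>0$ are absolute constants.
\end{theorem}

For constant $v_N$, no cost of order $1/\ln^2N$ can thus guarantee a rate better than $1/\ln N$, and a polynomial rate requires a cost of order at least $1/\ln N$. We do not prove a matching upper bound for soft spins.

\subsection{Outline of the paper}

In Section~\ref{sec:lower} we construct two channels that the free entropy cannot distinguish, and a test function that separates them after any cheap perturbation. In Section~\ref{sec:upper} we control the low frequencies of the law of the fields by \eqref{H} and erase the high ones by dithering. Section~\ref{sec:soft} treats soft spins and Section~\ref{sec:cor} the corollaries.

We write $\hat f(k)=\int f(y)e^{-iky}dy$ and $\zeta(f)=\int f\,d\zeta$. The constants $c,C>0$ may change from line to line. They depend only on parameters that are fixed independently of $N$, such as $b$ and $\beta$.

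\section{Lower bound for Ising spins: proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Single-spin channels}

Throughout, $a$ stands for $\tanh y$. By a \emph{channel} we mean a probability measure $\nu$ on $[-\infty,\infty]$ with $\int a\,\nu(dy)=0$. To observe spin $i$ through $\nu$ is to receive $y\sim(1+a\sigma_i^*)\nu(dy)$, with likelihood $1+a\sigma_i$. Revealing the spin corresponds to $\nu=\frac12(\delta_{-\infty}+\delta_\infty)$.

Suppose that before this observation the spin has posterior mean $m=\tanh h$; we call $h\in[-\infty,\infty]$ its \emph{field}. Given the earlier data, $y$ has law $(1+am)\nu(dy)$. The field becomes $h+y$, and the free entropy increases by $\ln(1+am)$. The conditional mean of this increment is
\begin{equation}\label{phi}
\phi_\nu(m):=\int(1+am)\ln(1+am)\,\nu(dy).
\end{equation}
Its conditional second moment is at most $1$, because $s\ln^2s\le1$ on $[0,2]$.

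We use Bohman's density \cite{Boh},
\[
p(x):=\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2}=\frac1{2\pi}|\hat f_0(x)|^2,\qquad f_0(k):=\sqrt2\cos(\pi k)\mathbf 1_{\{|k|\le1/2\}}.
\]
The function $\hat p$ is supported in $[-1,1]$. By Plancherel's identity, $\int p=1$ and $\int x^2p=\|f_0'\|_2^2=\pi^2$.

For an even integrable function $f$, define the even measure
\[
[f]_K(dy):=Kf(Ky)\,e^{-y^2}\cosh y\,dy .
\]
Its total mass tends to $\int f$ as $K\to\infty$, and for $\sigma=\pm1$,
\begin{equation}\label{tilt}
(1+a\sigma)[f]_K(dy)=Kf(Ky)\,e^{\sigma y-y^2}dy .
\end{equation}

\subsection{Two phases with nearly equal free entropies}\label{sec:phases}

Let $\gamma(x):=\frac12(p(x-\pi/2)+p(x+\pi/2))$. This is an even probability density, and $\hat\gamma$ is supported in $[-1,1]$. The two squared cosines that appear in it sum to one, so $\gamma(x)\ge c/(1+x^4)$.

Given $\eps>0$, fix a real even Schwartz function $\varphi$ such that $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $[-1,1]$, and $\hat\varphi=0$ outside $[-1-\eps,1+\eps]$. Fix $\eta_0\in(0,1]$ with $\eta_0|\varphi|\le\gamma$. For $0<\eta\le\eta_0$, large $K$ and $\theta\in\{0,1\}$, set
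\begin{equation}\label{nu}
\nu_\theta:=c_K[\gamma-\theta\eta\varphi]_K+\theta\eta'\delta_0 ,
\end{equation}
where $c_K$ and $\eta'$ are chosen so that both measures have mass one. Then $c_K\to1$ and $\eta'/\eta\to1$ as $K\to\infty$, uniformly in $\eta$. Both measures are non-negative and even, so they are channels.

In our model every spin $i$ is observed once through $\nu_\theta$, with output $y_i$. We write $\E^0$ and $\E^1$ for the expectation given $\theta=0$ and $\theta=1$.

\begin{lemma}[The free entropy does not see the phase]\label{lem:blind}
For each $0<\tau<\pi/2$ there is a constant $C_\tau$ such that
\[
\sup_{|m|\le1}|\phi_{\nu_1}(m)-\phi_{\nu_0}(m)|\le C_\tau\eta e^{-\tau K}.
\]
If the right side is at most $\rho$, then \eqref{H} holds for every tame perturbation.
\end{lemma}

\begin{proof}
Put $f_m(y):=e^{-y^2}\cosh y\,(1+am)\ln(1+am)$. In the strip $|\operatorname{Im}y|\le\tau$, the function
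\[
1+am=\frac{(1+m)e^y+(1-m)e^{-y}}{e^y+e^{-y}}
\]
is bounded. It is a ratio of two numbers with positive real part, so it avoids $(-\infty,0]$. Hence $f_m$ is analytic in the strip and bounded there by $C_\tau e^{-(\operatorname{Re}y)^2/2}$, uniformly in $m$. Shifting the contour gives $|\hat f_m(k)|\le C_\tau e^{-\tau|k|}$. The atom in \eqref{nu} contributes nothing to \eqref{phi}, and $\int\hat f_m=2\pi f_m(0)=0$. Therefore
\[
\phi_{\nu_1}(m)-\phi_{\nu_0}(m)=-c_K\eta\int K\varphi(Ky)f_m(y)\,dy
=\frac{c_K\eta}{2\pi}\int_{|k|\ge K}\big(1-\hat\varphi(k/K)\big)\hat f_m(k)\,dk ,
\]
which proves the first claim.

Now fix $\lambda$ and replace $\nu_0$ by $\nu_1$ one site at a time. The step at site $i$ changes the mean free entropy by $\E(\phi_{\nu_1}-\phi_{\nu_0})(m)$, where $m$ is the posterior mean of $\sigma_i^*$ given $Z$ and the other $N-1$ observations. Thus $|\E^1F-\E^0F|\le N\rho$. By tameness,
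\[
\Var F=\E\Var(F\mid\theta)+\tfrac14(\E^1F-\E^0F)^2\le\tfrac12Nv_N+\tfrac14Nv_N.\qedhere
\]
\end{proof}

\subsection{The effect of arbitrary side information}

Let $\xi_i$ be the field of spin $i$ given $\theta$, $Z$ and $(y_j)_{j\ne i}$. Then $\la\sigma_i\ra=\tanh h_i$ with $h_i=\xi_i+y_i$.

\begin{lemma}[Cheap side information gives small cavity fields]\label{lem:cavity}
If the perturbation has cost at most $\kappa$, then, as $K\to\infty$,
\[
\frac1N\sum_{i\le N}\E_\lambda\E^1\tanh^2\xi_i\le(2+o(1))\kappa ,
\]
where the $o(1)$ is uniform in $\eta$ and in the perturbation.
\end{lemma}

\begin{proof}
Fix $\lambda$ and condition on $\theta=1$, which does not affect the law of $(\sigma^*,Z)$. The spins are independent given $Y$, while $Y$ and $Z$ are independent given $\sigma^*$. Together with Pinsker's inequality, this gives
\[
\frac12\sum_i\E^1(\tanh h_i-\tanh y_i)^2\le\sum_iI(\sigma_i^*;Z\mid Y)\le I(\sigma^*;Z\mid Y)\le I(\sigma^*;Z).
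\]
With $m=\tanh\xi_i$ and $a=\tanh y_i$, we have $\tanh h_i-a=m(1-a^2)/(1+am)$. Given $\xi_i$, the mean square of this quantity is
\[
m^2\int\frac{(1-a^2)^2}{1+am}\,\nu_1(dy)\ge m^2\Big(\int(1-a^2)\,\nu_1(dy)\Big)^2,
\]
by the Cauchy--Schwarz inequality and $\int(1+am)\,d\nu_1=1$. The last integral tends to one.
\end{proof}

\subsection{A high-frequency test function}

The next lemma is a dual form of Bohman's inequality. It is the source of the sharp constant.

\begin{lemma}\label{lem:T}
For every $0<A<\pi$ there are $\eps>0$ and a real Schwartz function $T$ such that $\hat T$ vanishes on $(-1-2\eps,1+2\eps)$ and $T(x)\ge A^2-x^2$ for all $x\in\R$.
\end{lemma}

\begin{proof}
Choose $A<B<P<\pi$ and define $\eps$ by $\pi/P=1+3\eps$. Let $\Pi\ge0$ be smooth and $2P$-periodic, with mean one, and zero on $[-B,B]$. Let $w$ be a Schwartz function with $0\le w\le1$, with $w\ge A^2/B^2$ on $[-B,B]$, and with $\hat w$ supported in $[-\eps,\eps]$. The squared characteristic function of a smooth even density with sufficiently small support has these properties. Set
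\[
T(x):=(x^2-B^2)\,w(x)\,(\Pi(x)-1).
\]
The frequencies of $\Pi-1$ are non-zero multiples of $1+3\eps$, which gives the claim about $\hat T$. Since $(x^2-B^2)w\Pi\ge0$, we have $T\ge(B^2-x^2)w$. This is at least $(B^2-x^2)A^2/B^2$ when $|x|\le B$, and at least $B^2-x^2$ otherwise. In both cases it is at least $A^2-x^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\beta'\in(\beta,b^{-1/2})$ and $A\in(\pi\beta'\sqrt b,\pi)$. Take $\eps$ and $T$ from Lemma~\ref{lem:T}. In \eqref{nu} use this $\eps$ and
\[
K:=\beta'K_*,\qquad\tau:=\frac{\pi\beta}{2\beta'},\qquad\eta:=\min\{\eta_0,\rho^{1-\beta}/C_\tau\}\ge c\rho^{(1-\beta)_+}.
\]
These choices do not depend on the perturbation. Since $e^{-\tau K}=\rho^\beta$, Lemma~\ref{lem:blind} gives \eqref{H}.

Let $\Theta(h):=T(Kh)e^{-h^2}$, with $\Theta(\pm\infty)=0$. We claim that, uniformly in $\xi\in[-\infty,\infty]$ and $\sigma=\pm1$,
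\begin{equation}\label{filter}
\int\Theta(\xi+y)(1+a\sigma)\,\nu_\theta(dy)=\theta\eta'\Theta(\xi)+O\big(Ke^{-\eps^2K^2/8}\big).
\end{equation}
We may assume that $\xi$ is finite. The atom of $\nu_\theta$ gives the first term. By \eqref{tilt}, the rest is
\[
c_K\int\Big\{T(K\xi+Ky)\,K(\gamma-\theta\eta\varphi)(Ky)\Big\}\,e^{-(\xi+y)^2-y^2+\sigma y}\,dy .
\]
In the braces, the first factor has frequencies $|k|\ge(1+2\eps)K$ and the second has frequencies $|k|\le(1+\eps)K$. Their product is therefore $\int e^{iky}\mu(dk)$, for a measure $\mu$ of total variation at most $CK$ supported in $\{|k|\ge\eps K\}$. The last factor equals $e^{-2(y-y_0)^2}$, for some real $y_0$, times a constant not exceeding $e^{1/4}$. Its Fourier transform is bounded by $Ce^{-k^2/8}$. This proves \eqref{filter}.

Given $(\theta,\sigma^*)$, the output $y_i$ is independent of $\xi_i$. The error in \eqref{filter} is $o(\eta)$, because $K\asymp\ln(1/\rho)$. With $\vartheta(z):=\Theta(\artanh z)$ we obtain
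\begin{equation}\label{gap0}
\E_\lambda\big[\E^1\zeta_N(\vartheta)-\E^0\zeta_N(\vartheta)\big]=\frac{\eta'}N\sum_i\E_\lambda\E^1\Theta(\xi_i)+o(\eta).
\end{equation}
Next, $|\Theta(\xi)-T(K\xi)|\le\xi^2|T(K\xi)|\le C/K^2$. With $M:=A^2+\|T\|_\infty$, it follows that, uniformly in $\xi\in[-\infty,\infty]$,
\[
\Theta(\xi)\ge A^2-\min\{K^2\xi^2,M\}-o(1)\ge A^2-(1+o(1))K^2\tanh^2\xi-o(1).
\]
We have $2b\kappa_*K^2=b\beta'^2\pi^2<A^2$. By Lemma~\ref{lem:cavity}, the right side of \eqref{gap0} is thus at least $c\eta$.

Any integrable random variable $X$ satisfies
\begin{equation}\label{twopoint}
\E|X-\E X|\ge\tfrac12|\E^1X-\E^0X| .
\end{equation}
Since $\zeta_N(\vartheta)=\int_{-1}^1\vartheta'(z)\zeta_N((z,1])\,dz$, we conclude that $\int|\vartheta'(z)|D(z)\,dz\ge c\eta$. Both bounds of the theorem now follow from
\[
\int_{-1}^1\frac{|\vartheta'(z)|}{1-z^2}\,dz=\int|\Theta'(h)|\cosh^2h\,dh\le C,\qquad
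\sup_z|\vartheta'(z)|=\sup_h|\Theta'(h)|\cosh^2h\le CK.\qedhere
\]
\end{proof}

\begin{remark}
The slow rate is visible in an ordinary Bayes risk. Suppose that wrongly declaring a spin to be $+1$ costs $1+z$, and that the opposite error costs $1-z$. The least posterior expected loss per spin is
\[
\mathcal R_z=\int\big[\tfrac12(1-z)(1+m)-(m-z)_+\big]\,\zeta_N(dm).
\]
The affine term has the same mean in both phases. Moreover $\vartheta(m)=\int\vartheta''(z)(m-z)_+\,dz$ and $\int|\vartheta''|\le CK$. For $b<1$ and $\beta=1$, the proof therefore gives $\sup_z\E_\lambda\E|\mathcal R_z-\E\mathcal R_z|\ge c/K_*$.
\end{remark}

\section{Upper bound for Ising spins: proof of Theorem~\ref{thm:upper}}\label{sec:upper}

For $J\ge1$, a \emph{kernel of bandwidth $J$} is a function
\[
\chi(y)=e^{-y^2}\int_{-J}^Je^{iky}q(k)\,dk ,
\]
where $q$ is real and even, $|q|\le1$, and $\int\chi=1$. Such a function is entire and satisfies
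\begin{equation}\label{chi}
|\chi(y)|+|\chi'(y)|\le CJ^2e^{J|\operatorname{Im}y|}e^{-(\operatorname{Re}y)^2/2}\qquad\text{for }|\operatorname{Im}y|\le\pi/2 .
\end{equation}
Let $\Phi(y):=\int_{-\infty}^y\chi$ and $r(y):=\mathbf 1_{\{y>0\}}-\Phi(y)$, so that $r(\pm\infty)=0$. With $h_i:=\artanh\la\sigma_i\ra$, we split the distribution function as
\begin{equation}\label{split}
\zeta_N((\tanh x,1])=\cA_x+\cB_x,\qquad\cA_x:=\frac1N\sum_i\Phi(h_i-x),\quad\cB_x:=\frac1N\sum_ir(h_i-x).
\end{equation}

\subsection{Smoothed steps as free entropy increments}

Let $g_x(m):=\Phi(\artanh m-x)$. This is continuous on $[-1,1]$, and $\cA_x=\zeta_N(g_x)$.

\begin{lemma}\label{lem:rep}
For every $x\in\R$ there are channels $\nu_x^\pm$ and a number $0\le L_x\le CJ^2e^{\pi J/2}\cosh^2x$ such that
\[
g_x(m)=g_x(0)+g_x'(0)m+L_x\big(\phi_{\nu_x^+}(m)-\phi_{\nu_x^-}(m)\big),\qquad|m|\le1 .
\]
Moreover $|g_x'(0)|\le CJ$, and $(1-m^2)|g_x''(m)|\le CJ^2\cosh^2x$ for $|m|<1$.
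\end{lemma}

\begin{proof}
For $m=\tanh h$ we have $g_x'(m)=\cosh^2h\,\chi(h-x)$ and
\begin{equation}\label{g2}
(1-m^2)g_x''(m)=-\cosh h\;U(h),\qquad U(h):=-2\sinh h\,\chi(h-x)-\cosh h\,\chi'(h-x).
\end{equation}
The two bounds on derivatives follow from the definition of $\chi$ and from \eqref{chi}.

We use the classical inversion formula for convolution with $\sech$ (see \cite{HW}). Define the real function
\[
G(y):=\frac1{2\pi}\big[U(y+i\pi/2)+U(y-i\pi/2)\big].
\]
Shifting contours gives $\hat G(k)=\pi^{-1}\cosh(\pi k/2)\hat U(k)$ for all complex $k$. The Fourier transform of $\sech$ is $\pi/\cosh(\pi k/2)$, so $G*\sech=U$. Taking $k=\pm i$ gives $\int e^{\pm y}G(y)\,dy=0$. The signed measure $\omega(dy):=G(-y)\cosh y\,dy$ therefore satisfies $\int d\omega=\int a\,d\omega=0$. By \eqref{chi}, its total variation $L_x$ obeys the stated bound.

Define $\phi_\omega$ by \eqref{phi}. Then $\phi_\omega(0)=\phi_\omega'(0)=0$ and $\phi_\omega''(m)=\int a^2(1+am)^{-1}d\omega$. The identity
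\[
\frac{a^2(1-m^2)}{1+am}=1-am-\frac{\cosh h}{\cosh y\,\cosh(h+y)}
\]
gives $(1-m^2)\phi''_\omega(m)=-\cosh h\,(G*\sech)(h)$. By \eqref{g2}, $\phi_\omega''=g_x''$. Hence $g_x(m)=g_x(0)+g_x'(0)m+\phi_\omega(m)$ on $(-1,1)$, and by continuity on $[-1,1]$.

Finally, let $\omega=\omega_+-\omega_-$ be the Jordan decomposition, and let $\check\omega_+$ be the reflection of $\omega_+$ about zero. Both measures $\omega_\pm+\check\omega_+$ have mass $L_x$ and integrate $a$ to zero. Normalising them gives $\nu_x^\pm$.
\end{proof}

\subsection{The perturbation}\label{sec:pert}

Fix a kernel whose bandwidth satisfies $J\le K_*$, and put
\[
\delta:=(\rho e^{\pi J/2})^{1/2},\qquad n:=\lfloor N/K_*^4\rfloor,\qquad u:=\lceil n\delta\rceil .
\]
Then $N^{-1/4}\le\rho^{1/2}\le\delta\le1$ and $u\le n$. We use three kinds of side observations, all independent given the signal.
\begin{itemize}
\item \emph{Dither}, used only for part (ii). Each spin $i$ is observed through the channel $\nu$ proportional to $[p]_K$, with output $y_i$. The value of $K$ is chosen below.
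\item \emph{Pinning}. The signal is revealed at $t$ independent uniform sites, where $0\le t<n$.
\item \emph{Probes of type $(x,\pm)$}. The signal is observed through $\nu_x^\pm$ at $u$ independent uniform sites.
\end{itemize}
The chosen sites are part of the side information. The parameter $\lambda=t$ stands for the dither, if used, and $t$ pinnings. We denote these observations together with $Y$ by $\cD_t$. The parameter $\lambda=(t,x,\pm)$ adds the probes of type $(x,\pm)$.

The set $\Lambda$ consists of all these parameters, and $\E_\lambda=\E_t$ is the uniform average over $t\in\{0,\dots,n-1\}$. The probes thus enter only through \eqref{H}. If a law with full support on $\Lambda$ is preferred, one can give the triples total mass $1/N$, which changes $D(z)$ by at most $1/N$.

The perturbation is tame by the lemma in the Appendix. To bound its cost, note that $I(\sigma^*;Z)$ is at most the mean relative entropy of the law of $Z$ given $\sigma^*$ with respect to the reference measure. An observation through a channel $\nu$ contributes at most $\max_\pm\phi_\nu(\pm1)\le\ln2$ to this quantity. For the dither,
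\[
\phi_\nu(\pm1)=\int(y\tanh y-\ln\cosh y)\,\nu(dy)\le\frac12\int y^2\,\nu(dy)\le\frac{\pi^2}{2(K^2-\pi^2)},
\]
where we used $1-y^2\le e^{-y^2}\cosh y\le1$. For every $\lambda$ and every prior, therefore,
\begin{equation}\label{cost}
\frac1NI(\sigma^*;Z)\le\frac{\pi^2}{2(K^2-\pi^2)}+\frac2{K_*^4},
\end{equation}
and the first term is absent when there is no dither.

\subsection{Low frequencies}

Estimating $\zeta_N(\phi_{\nu_x^+})$ and $\zeta_N(\phi_{\nu_x^-})$ separately gives a bound of order $L_x\sqrt\rho$, which reaches only the frequency $K_*/2$. We instead exchange the two probes directly. The large factor $L_x$ then multiplies only the fluctuations of the free entropy.

\begin{proposition}\label{prop:low}
Under \eqref{H}, with or without the dither,
\[
\E_t\E|\cA_x-\E\cA_x|\le CJ^2K_*^4\,\delta\cosh^2x .
\]
\end{proposition}

\begin{proof}
Fix $t$ and $x$, and let $\bar g:=L_x(\phi_{\nu_x^+}-\phi_{\nu_x^-})$. For $1\le l\le u$, let $\zeta^l$ be the empirical law of the posterior means given $\cD_t$, $l-1$ probes of type $(x,+)$ and $u-l$ probes of type $(x,-)$. Changing the type of one probe at a time and using \eqref{phi}, we get
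\[
V:=\frac{L_x}u\Big(\E[F(t,x,+)\mid\cD_t]-\E[F(t,x,-)\mid\cD_t]\Big)=\frac1u\sum_{l\le u}\E[\zeta^l(\bar g)\mid\cD_t].
\]
By \eqref{H}, the standard deviation of $V$ is at most $2L_xN\rho/u$.

Let $S(m)$ be the entropy of a spin with mean $m$, so that $S''(m)=-1/(1-m^2)$. By Lemma~\ref{lem:rep}, both functions $BS\pm\bar g$ are concave on $[-1,1]$ for some $B\le CJ^2\cosh^2x$. Posterior means form a martingale as data are added, so Jensen's inequality gives
\[
\big|\E[\zeta^l(\bar g)\mid\cD_t]-\zeta_N(\bar g)\big|\le B\big(\zeta_N(S)-\E[\zeta^l(S)\mid\cD_t]\big).
\]
For every integer $t\ge0$ put $S_t:=N^{-1}\sum_iH(\sigma_i^*\mid\cD_t)$. A probe can be simulated from a pinning, so $\E\zeta^l(S)\ge S_{t+u}$. Hence $\E|V-\zeta_N(\bar g)|\le B(S_t-S_{t+u})$.

The mean of $\zeta_N$ is a conditional expectation of $N^{-1}\sum_i\sigma_i^*$. Its variance is at most $1/N$, because the entries of the signal are independent. Altogether,
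\[
\E|\cA_x-\E\cA_x|\le\frac{CJ}{\sqrt N}+\frac{2L_xN\rho}u+2B(S_t-S_{t+u}).
\]
The sequence $S_t$ is non-increasing with values in $[0,\ln2]$, so $\E_t(S_t-S_{t+u})\le u/n\le\delta+1/n$. We conclude using $L_x\rho\le CJ^2\delta^2\cosh^2x$, $u\ge n\delta$ and $N/n\le2K_*^4$.
\end{proof}

\subsection{High frequencies}

We now use the dither, with $K$ large. Take $J:=K+K^{2/3}$ and
\begin{equation}\label{sinc}
\chi(y):=c_J\frac{\sin Jy}{\pi y}e^{-y^2},
\end{equation}
where the normalising constant $c_J$ tends to one.

\begin{proposition}\label{prop:high}
For this kernel and every base model,
\[
\E_t\E\,\cB_x^2\le CJ^3\big(n^{-1/2}\cosh^2x+e^{-K^{4/3}/16}\big).
\]
\end{proposition}

\begin{proof}
We first show that the dither makes each term of $\cB_x$ nearly centred. By \eqref{tilt}, given $\sigma_i^*=\sigma$ the output $y_i$ has a density $P_\sigma(y)$ equal to $Kp(Ky)e^{\sigma y-y^2}$ times a bounded constant. Since $|\hat p|\le\mathbf 1_{[-1,1]}$,
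\[
|\hat P_\sigma(k)|\le C\int_{-K}^Ke^{-(k-k')^2/4}\,dk'\le Ce^{-(|k|-K)_+^2/4}.
\]
The function $r$ is integrable and bounded by $CJ$, and its derivative is the measure $dr=\delta_0-\chi(y)dy$. Thus $ik\hat r(k)=\hat\chi(0)-\hat\chi(k)$. Also
\[
\hat\chi'(k)=\frac{c_J}{\sqrt{4\pi}}\big(e^{-(k+J)^2/4}-e^{-(k-J)^2/4}\big),
\]
so the mean value theorem gives $|\hat r(k)|\le Ce^{-(J-|k|)_+^2/4}$. By Parseval's identity,
\begin{equation}\label{centred}
\sup_{\xi\in[-\infty,\infty]}\Big|\int r(\xi+y)P_\sigma(y)\,dy\Big|\le CJe^{-(J-K)^2/16}=CJe^{-K^{4/3}/16}.
\end{equation}

Fix $i\ne j$. Let $\xi$ be the field of spin $j$ given all of $\cD_t$ except $y_j$, so that $h_j=\xi+y_j$. Let $\xi'$ be its field given all of $\cD_t$ except $y_i$ and $y_j$. Since $\xi'+y_j$ does not involve $y_i$, we can condition on the signal and the other data, integrate out $y_i$, and apply \eqref{centred}:
\begin{equation}\label{term1}
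\big|\E\,r(h_i-x)\,r(\xi'+y_j-x)\big|\le CJ^2e^{-K^{4/3}/16}.
\end{equation}

Next we compare $\xi$ and $\xi'$. We have $P_\sigma(y)\le CKe^{-2|y|}$ and $\int e^{2|w|}\,|dr|(w)\le CJ$. Also $e^{-|x-s|}\le\cosh x/\cosh s$. By Fubini's theorem,
\begin{align*}
\int|r(\xi+y-x)-r(\xi'+y-x)|P_\sigma(y)\,dy
&\le\Big|\int_{\xi'}^{\xi}ds\int P_\sigma(w+x-s)\,|dr|(w)\Big|\\
&\le CJ^2\cosh^2x\;|\tanh\xi-\tanh\xi'| .
\end{align*}
Neither $\xi$ nor $\xi'$ involves $y_j$. Combining this with \eqref{term1} and $|r|\le CJ$ gives
\begin{equation}\label{term2}
\big|\E\,r(h_i-x)r(h_j-x)\big|\le CJ^3\cosh^2x\;\E|\tanh\xi-\tanh\xi'|+CJ^2e^{-K^{4/3}/16}.
\end{equation}

Let $\Gamma_{ij}$ be the posterior covariance of $\sigma_i$ and $\sigma_j$ given $\cD_t$. Let $\Gamma'_{ij}$ and $\la\,\cdot\,\ra'$ be the covariance and the posterior average without $y_i$ and $y_j$. With $a_i=\tanh y_i$,
\[
\tanh\xi-\tanh\xi'=\frac{a_i\Gamma_{ij}'}{1+a_i\la\sigma_i\ra'} .
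\]
The denominator is the conditional density of $y_i$ with respect to $\nu$, so $\E|\tanh\xi-\tanh\xi'|\le\E|\Gamma'_{ij}|$. The covariance of two Ising spins is four times the determinant of their table of joint probabilities. Hence
\[
\Gamma_{ij}=\Gamma'_{ij}\frac{(1-a_i^2)(1-a_j^2)}{\mathcal Z^2},\qquad\mathcal Z:=\la(1+a_i\sigma_i)(1+a_j\sigma_j)\ra'\le4 .
\]
Here $\mathcal Z$ is the conditional density of $(y_i,y_j)$ with respect to $\nu\otimes\nu$. Since $\int(1-a^2)\,d\nu\to1$, we get $\E|\Gamma'_{ij}|\le8\,\E|\Gamma_{ij}|$ for large $K$.

It remains to apply the pinning argument of \cite{Mon,CKPZ}. Revealing $\sigma_j^*$ increases $\E\la\sigma_i\ra^2$ by $\E[\Gamma_{ij}^2/(1-\la\sigma_j\ra^2)]\ge\E\Gamma_{ij}^2$, where $0/0=0$. Summing over the successive pinnings gives $\E_tN^{-2}\sum_{i,j}\E\Gamma_{ij}^2\le1/n$. We now average \eqref{term2} over $t$ and over $i\ne j$, and use the Cauchy--Schwarz inequality. The diagonal terms of $\cB_x^2$ contribute at most $CJ^2/N$.
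\end{proof}

\subsection{Conclusion}

We use the elementary bound
\begin{equation}\label{minint}
\int\min\{\sech^2x,s\}\,dx\le Cs\ln(2/s),\qquad0<s\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Use no dither. Take $J:=K_*/2$ and let $\chi(y)$ be proportional to $Jp(Jy)e^{-y^2}$. The cost is $o(\kappa_*)$ by \eqref{cost}, and $\delta=\rho^{1/4}$. Since $\chi\ge0$, we have $0\le\cA_x\le1$ and
\[
\int|\cB_x|\,dx\le\int|r|=\int|y|\chi(y)\,dy\le C/J .
\]
Now $\Delta_1=\int D(\tanh x)\sech^2x\,dx$. By \eqref{split}, Proposition~\ref{prop:low} and \eqref{minint}, this is at most $C/J+\rho^{1/4-o(1)}\le C/K_*$.

(ii) Use the dither with $K:=K_0+1$, where $K_0:=K_*/\sqrt b$, and the kernel \eqref{sinc}. As $b>1$, we have $J\le K_*$ for large $N$. By \eqref{cost}, the cost is at most
\[
\frac{\pi^2}{2K_0^2}-\frac{\pi^2}{K_0^3}+O(K_0^{-4})\le b\kappa_* .
\]
Moreover $\delta=\rho^{\alpha/2-o(1)}$, $n^{-1/4}\le CK_*\delta$ and $e^{-K^{4/3}/32}=o(\delta)$. Propositions~\ref{prop:low} and~\ref{prop:high} give
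\[
\Delta_\infty=\sup_x D(\tanh x)\sech^2x\le CK_*^6\,\delta=\rho^{\alpha/2-o(1)} .
\]
Since $D\le1$, the bound on $\Delta_1$ follows from \eqref{minint}.
\end{proof}

\section{The case of soft spins: proof of Theorem~\ref{thm:soft}}\label{sec:soft}

Under the uniform prior, write $\sigma_i^*=\sum_{j\ge1}2^{-j}d_i^j$ with independent uniform digits $d_i^j\in\{-1,1\}$. Put $d^j:=(d_i^j)_{i\le N}$ and $d^{<j}:=(d^1,\dots,d^{j-1})$. By the chain rule, the numbers
\[
\iota_j:=N^{-1}\E_\lambda I(d^j;Z\mid d^{<j})\qquad\text{satisfy}\qquad\sum_{j\ge1}\iota_j\le\kappa .
\]

Take the channels \eqref{nu} with $\eps=1$, $\eta=\eta_0$ and $K=2K_*$. For $l\ge1$, consider the two-phase model in which $d^{<l}$ is revealed and each digit $d_i^l$ is observed through $\nu_\theta$, with output $y_i$. Lemma~\ref{lem:blind} with $\tau=\pi/3$ gives $\|\phi_{\nu_1}-\phi_{\nu_0}\|_\infty\le C\rho^{4/3}\le\rho$. The exchange argument in its proof applies with $d_i^l$ in place of $\sigma_i^*$. Thus \eqref{H} holds for every $l$.

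We first separate the two phases in the absence of side information. The posterior means are then
\[
m_i^0=\sum_{j<l}2^{-j}d_i^j+2^{-l}\tanh y_i .
\]
The possible values of the sum over $j<l$ form a set $\mathcal S$ with spacing $2^{2-l}$, so $\operatorname{dist}(m_i^0,\mathcal S)=2^{-l}|\tanh y_i|$. For a constant $s\in(0,1)$, define the $1$-Lipschitz function
\[
\psi(z):=\big(2^{-l}s/K-\operatorname{dist}(z,\mathcal S)\big)_+ .
\]
The atom of $\nu_1$ gives $\E^1\psi(m_i^0)\ge\eta'2^{-l}s/K$. The density of $\nu_0$ is at most $CK$, so $\E^0\psi(m_i^0)\le Cs\cdot2^{-l}s/K$. Choosing $s$ small, we find an absolute constant $c_1>0$ such that
\begin{equation}\label{softgap}
\E^1\psi(m_i^0)-\E^0\psi(m_i^0)\ge c_12^{-l}/K .
\end{equation}

We now bound the effect of $Z$ in either phase. For all $j\ge l$,
\[
I(d^j;Z\mid Y)\le I(d^j;Z\mid d^{<j}).
\]
For $j=l$ this holds because $(y_i)$ is independent of $(Z,d^{<l})$ given $d^l$. For $j>l$, the data $Y$ are generated from $d^{<j}$ and independent noise, so the left side is at most $I(d^j;Z,d^{<j})$. This equals the right side, because $d^j$ and $d^{<j}$ are independent.

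The digits $(d_i^j)_{i\le N}$ are independent given $Y$. Pinsker's inequality, used as in Lemma~\ref{lem:cavity}, and the Cauchy--Schwarz inequality give, for $\theta\in\{0,1\}$,
\[
\frac1N\sum_i\E_\lambda\E^\theta|\la\sigma_i\ra-m_i^0|\le2^{-l}e_l,\qquad e_l:=\sum_{k\ge0}2^{-k}\sqrt{2\iota_{l+k}} .
\]
By the Cauchy--Schwarz inequality again, $\sum_{l\le l_0}e_l\le2\sqrt{2\kappa l_0}$ for every $l_0\ge1$. Take $l_0:=1+\lfloor128\kappa K^2/c_1^2\rfloor$. Then some $l\le l_0$ has $e_l\le c_1/(4K)$, and for this $l$ inequality \eqref{softgap} yields
\[
\E_\lambda\big[\E^1\zeta_N(\psi)-\E^0\zeta_N(\psi)\big]\ge\frac{c_12^{-l_0}}{2K}.
\]
Since $\psi$ is $1$-Lipschitz, \eqref{twopoint} gives $\Delta_1\ge c_12^{-l_0}/(4K)$. This proves the theorem.\qed

\section{Proof of the corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $b<1$, combine Theorem~\ref{thm:lower} at $\beta=1$ with Theorem~\ref{thm:upper}(i) and the trivial bound $\Delta_\infty\le1$. For $b>1$, use Theorem~\ref{thm:upper}(ii), and Theorem~\ref{thm:lower} with $\beta$ arbitrarily close to $b^{-1/2}$.
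\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BP}]
The likelihoods in \cite{BP} are densities with respect to the standard gaussian and exponential laws. The relative entropy of a gaussian observation is at most $\eps_N/2$. That of an exponential observation of rate $1+z$, with $|z|\le1/2$, is $\ln(1+z)-z/(1+z)\le2z^2$. Summing over $k$ shows that the cost is at most $\eps_N/2+s_N/N$.

For a memoryless base model, Poisson splitting shows that $F(\lambda)$ is a sum of $N$ independent terms, one for each site. Each term is bounded in absolute value by the largest absolute value of the side log-likelihood at that site. The gaussian observation contributes at most $C$ to the $L^2$ norm of this bound, and the exponential observations of index $k$ contribute at most $C2^{-k}$. Hence $\Var F(\lambda)\le CN$, and the perturbation is tame once $v_0$ is large enough.

Take $v_N=v_0$. By assumption, the cost is eventually at most $b\kappa_*$ for some $b<1$. Theorem~\ref{thm:lower} now applies with $\beta=1$.
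\end{proof}

\appendix
\section{Concentration of the perturbed free entropy}

\begin{lemma}
Consider a base model for Ising spins in which $\cH_N$ is a function of $\sigma^*$ and of finitely many further independent variables. Let $\cH_N^{(j)}$ be obtained by resampling the $j$th of all these variables, the entries of $\sigma^*$ included. Suppose that
\[
\sum_j\E\max_\sigma\big|\cH_N(\sigma)-\cH_N^{(j)}(\sigma)\big|^2\le C_1N .
\]
Add at most two observations at every site and at most $N$ observations at independent uniform sites, each through a fixed channel. The resulting free entropy $F$ satisfies $\Var F\le C(1+C_1)N$, with $C$ an absolute constant.
\end{lemma}

\begin{proof}
Generate each added observation from the observed spin and its own independent variable, which includes the site when the site is random. We apply the Efron--Stein inequality. By the remark after \eqref{phi}, conditionally on the sites, deleting one added observation changes $F$ by at most $1$ in $L^2$.

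Resampling the variable of an added observation therefore changes $F$ by at most $2$ in $L^2$. Resampling a variable of the base model other than a spin changes $F$ by at most $\max_\sigma|\cH_N-\cH_N^{(j)}|$. To resample $\sigma_i^*$, delete the $n_i$ added observations at site $i$, change the spin, and regenerate them. The mean square change is at most
\[
8\,\E n_i^2+2\,\E\max_\sigma|\cH_N-\cH_N^{(j)}|^2,
\]
and $\E n_i^2\le C$. Summing these contributions proves the lemma.
\end{proof}

A memoryless model for Ising spins amounts to one observation of each spin through a channel. The case $\cH_N=0$ thus shows that the perturbations of Section~\ref{sec:pert} are tame when $v_0$ is large enough. The lemma also gives \eqref{H} for these perturbations, with constant $v_N$, when the data consist of $O(N)$ conditionally independent observations with uniformly bounded log-likelihoods, each involving a bounded number of independently and uniformly chosen spins.

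\end{document}
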